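# A Short Proof of the Basic Theory of Tukey's Depth for Object Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric halfspace depth of Dai and Lopez-Pintado ranks data objects in a metric space from the center outward. Its two main theorems give four standard depth properties and a uniform root-$n$ rate for the sample depth, under either a uniform entropy or a bracketing condition. We prove both at full strength and without invoking a maximal inequality for empirical processes. For the rate, a single finite chaining argument covers both conditions and yields an explicit bound at every sample size. We also show that a third theorem, on approximating the depth with sample anchors, fails as stated, and we prove a corrected version.

*Keywords:* Bracketing, Chaining, Data depth, Metric spaces

## 1 Introduction

### 1.1 Backgrounds

Directions, covariance matrices, and phylogenetic trees have no natural ordering, yet exploring such data calls for a way to tell typical observations from extreme ones. In a Euclidean space, the halfspace depth of Tukey (1975) serves this purpose. Its basic properties were developed by Donoho and Gasko (1992) and placed in an axiomatic framework by Zuo and Serfling (2000). Dai and Lopez-Pintado (2021), henceforth DL, extended it to metric spaces by defining halfspaces through comparisons of distances. Louvet and Paindaveine (2026) examined the axioms further and studied a variant with one anchor fixed.

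The depth properties follow quickly from the definitions, so the real work in this theory lies in the root-$n$ rate. The standard route to such a rate uses two different maximal inequalities (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.14.2). The one for uniform entropy rests on symmetrization and chaining. The one for bracketing needs a second chaining argument, with Bernstein's inequality and adaptive truncation (Ossiander, 1987; Pollard, 2002). For classes of sets the truncation can be avoided, while Bernstein-type bounds are still applied along the chain (Dudley, 1978; Massart and Nédélec, 2006).

### 1.2 Our Contributions

We give complete proofs of Theorems 1 and 2 of DL. The simplification is in Theorem 2. Both entropy conditions imply the same elementary fact: on the sample, the halfspaces fall into few groups whose members disagree at few observations. Under bracketing, this is a bound on a maximum of binomial variables. One finite telescoping sum then finishes both cases. No second chain, Bernstein inequality, truncation, or nested partition is needed. The only advanced result used is the measurability of projections.

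The tools are classical. Chaining with entropy is due to Dudley (1967). The closest precedent is Giné and Zinn (1984), who treated bracketing and random entropy in a common randomization framework and cut the chain at scale $n^{-1/4}$. Comparisons of empirical and population distances under bracketing appear in van de Geer (2000, Chapter 5). Our contribution is the short direct argument, not these ideas.

For Theorem 1, each part takes a line or two, and we claim no new idea. The arguments for (a) and (d) are the usual Euclidean ones. The tail bound in (b) and the equivalence in (c) are also recorded by Louvet and Paindaveine (2026).

Theorem 3 of DL cannot be proved as stated. We correct it in Section 4, which is not needed for the two main theorems. Proofs are in Appendix A and counterexamples in Appendix B.

All references to DL are to the arXiv version of September 2021. Its Supplemental Materials were not available to us, so our comparison is with the standard route described above.

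## 2 Metric Halfspace Depth

Let $(\mathcal M,d)$ be a complete separable metric space with at least two points. DL also assume connectedness, which we do not need. Let $X$ be a random element of $\mathcal M$ with law $P_X$, and let $P_n$ be the empirical measure of i.i.d. copies $X_1,\dots,X_n$.

The *halfspace* anchored at $a\ne b$ is the closed set
$$H_{ab}=\{y\in\mathcal M\mid d(y,a)\le d(y,b)\}.$$
Write $\mathcal H$ for the collection of halfspaces and $\mathcal H_x$ for those containing $x$. The population and sample *metric halfspace depths* are
$$D(x)=\inf_{H\in\mathcal H_x}P_X(H),\qquad D_n(x)=\inf_{H\in\mathcal H_x}P_n(H).$$
Admitting $a=b$ would only add the set $\mathcal M$ and would change neither infimum.

## 3 Theoretical Properties

### 3.1 Desirable Depth Properties

Let $(\mathcal N,e)$ be another metric space, and let $\mathcal H_{y,e}$ be the collection of its halfspaces containing $y$. A map $f:\mathcal M\to\mathcal N$ is *halfspace preserving at* $x$ if $\mathcal H_{f(x),e}=\{f(H)\mid H\in\mathcal H_x\}$. The distribution of $X$ is *halfspace symmetric* about $\theta$ if $P_X(H)\ge1/2$ for every $H\in\mathcal H_\theta$.

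**Theorem 1** (DL, Theorem 1).

(a) *(Transformation invariance)* If $f$ is a measurable bijection that is halfspace preserving at $x$, then $D(x)=D_f(f(x))$, where $D_f$ is the depth on $\mathcal N$ under the law $P_{f(X)}$ of $f(X)$.

(b) *(Vanishing at infinity)* For each $o\in\mathcal M$, $\sup_{x:d(o,x)>L}D(x)\to0$ as $L\to\infty$, where $\sup\emptyset=0$.

(c) *(Maximality at the center)* If $\theta$ is the only point about which $X$ is halfspace symmetric, then $\theta$ is the only maximizer of $D$.

(d) *(Center-outward monotonicity)* Let $\gamma:[0,1]\to\mathcal M$ be a geodesic from a maximizer $\theta$ of $D$ to a point $x$. If every halfspace meeting $\gamma([0,1])$ contains $\theta$ or $x$, then $D(\gamma(t))\ge D(x)$ for all $t\in[0,1]$.

### 3.2 Convergence of the Depth Function

Identify sets with their indicators. The covering number $N(\epsilon,\mathcal H,L_2(Q))$ is the least number of $L_2(Q)$-balls of radius $\epsilon$ that cover $\mathcal H$. The bracketing number $N_{[\,]}(\epsilon,\mathcal H,L_2(P_X))$ is the least number of brackets $\{g\mid l\le g\le u\}$ that cover $\mathcal H$, where $l,u$ are measurable and $\|u-l\|_{L_2(P_X)}<\epsilon$. The two conditions of DL are the following.

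- **(N1)** $\int_0^\infty\{\log N(\epsilon)\}^{1/2}d\epsilon<\infty$ for $N(\epsilon)=\sup_QN(\epsilon,\mathcal H,L_2(Q))$, where $Q$ ranges over finitely supported probability measures.
- **(N2)** The same integral is finite for $N(\epsilon)=N_{[\,]}(\epsilon,\mathcal H,L_2(P_X))$.

Fix a condition that holds, put $N_k=N(2^{-k})$, and define
$$J=\sum_{k\ge0}2^{-k}(\log 2N_k)^{1/2},\qquad \Delta_n=\sup_{H\in\mathcal H}|P_n(H)-P_X(H)|.$$
Since $N(\cdot)$ is nonincreasing, $J\le2+2\int_0^1\{\log N(\epsilon)\}^{1/2}d\epsilon<\infty$.

**Theorem 2** (DL, Theorem 2, with an explicit constant). Under (N1) or (N2), for every $n\ge1$,
$$E\sup_{x\in\mathcal M}|D_n(x)-D(x)|\le E\Delta_n\le 44\,J\,n^{-1/2}.$$

The first expectation is read as an outer expectation if necessary. The second inequality uses no geometry and holds for any suitably measurable class of sets.

## 4 Approximation by Sample Anchors

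To reduce computation, DL use only halfspaces anchored at observations:
$$\tilde D_n(x)=\min\{P_n(H_{X_iX_j})\mid X_i\ne X_j,\ x\in H_{X_iX_j}\},$$
with $\min\emptyset=1$. Given anchors $z_1\ne z_2$, let $D_j=d(X,z_j)$. Consider the following conditions, for positive constants $c_1,c_2,m_0$ and all $t$ in some interval $(0,\epsilon]$.

- **(P1)** $P(d(X,z)\le t)\ge c_1t^{m_0}$ for $z=z_1$ and $z=z_2$.
- **(P2)** $P(|D_1-D_2|\le t)\le c_2t$.

Under (N1) or (N2), Theorem 3 of DL makes two claims. The first is that $\tilde D_n(x)-D(x)=O_p(n^{-1/m_0})$ if the infimum defining $D(x)$ is attained at anchors satisfying (P1) and (P2). The second is that $\tilde D_n(x)$ is consistent if the infimum is not attained, $P_X$ has full support, and the equidistance set of any two distinct points is null.

Appendix B shows that both claims fail. The main obstacle is that a small perturbation of the anchors can push $x$ out of the halfspace. Moving the first anchor toward $x$ removes this obstacle.

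**Theorem 3.** Suppose that (N1) or (N2) holds, and let $x\in\mathcal M$.

(a) Let $H_{z_1z_2}\in\mathcal H_x$ satisfy $P_X(H_{z_1z_2})=D(x)$, (P1), and (P2). If $d(x,z_1)=d(x,z_2)$, assume also that the bound in (P1) holds for all $z$ in an initial segment of a geodesic from $z_1$ to $x$. Then
$$\tilde D_n(x)-D(x)=O_p(n^{-1/2}+n^{-1/m_0}).$$

(b) If $\mathcal M$ is a geodesic space and $P_X$ has full support, then $\tilde D_n(x)-D(x)=o_p(1)$.

Part (a) recovers the rate stated by DL when $m_0\ge2$. Part (b) needs no condition on attainment or on equidistance sets.

## Appendix A Proofs

### A.1 Proof of Theorem 1

(a) Injectivity gives $P_{f(X)}(f(H))=P_X(H)$. Take the infimum over $H\in\mathcal H_x$.

(b) If $d(o,x)>L>0$, every $y\in H_{xo}$ satisfies $L<d(o,y)+d(y,x)\le2d(o,y)$. Since $x\in H_{xo}$, we get $D(x)\le P(d(o,X)>L/2)$. This bound is free of $x$ and tends to $0$.

(c) Halfspace symmetry about $x$ means exactly that $D(x)\ge1/2$. Hence $D(\theta)\ge1/2>D(x)$ for $x\ne\theta$.

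(d) By hypothesis, $\mathcal H_{\gamma(t)}\subset\mathcal H_\theta\cup\mathcal H_x$. Hence $D(\gamma(t))\ge\min\{D(\theta),D(x)\}=D(x)$. ∎

### A.2 Proof of Theorem 2

The infima of two functions over the same set differ by at most their uniform distance. Thus $\sup_x|D_n(x)-D(x)|\le\Delta_n$, and it remains to bound $E\Delta_n$. As $\Delta_n\le1$, we may assume $n\ge J^2$. Define the integer $K\ge0$ by
$$4^K\le\sqrt n/J<4^{K+1}.$$
The definition of $J$ then gives
$$\log N_k\le4^kJ^2\le4^{-k}n,\qquad 0\le k\le K.\tag{1}$$

We use one inequality twice. For finitely many bounded random variables $Z_j$ and $\lambda>0$, Jensen's inequality gives
$$E\max_jZ_j\le\lambda^{-1}\log\sum_jEe^{\lambda Z_j}.\tag{2}$$

**Step 1: Symmetrization.** Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be independent uniform signs, independent of the sample, and let
$$T=\{(I_H(X_1),\dots,I_H(X_n))\mid H\in\mathcal H\}\subset\{0,1\}^n.$$
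With an independent copy $X_1',\dots,X_n'$ of the sample,
$$nE\Delta_n\le E\sup_H\Big|\sum_i\{I_H(X_i)-I_H(X_i')\}\Big|\le2E\max_{v\in T}|\sigma\cdot v|.\tag{3}$$
The first inequality is Jensen's. For the second, swap $X_i$ and $X_i'$ whenever $\sigma_i=-1$, which preserves the joint law, and apply the triangle inequality.

These suprema are measurable after completion. Each is a supremum over the anchors of a jointly Borel function, and the projection of a Borel subset of a product of Polish spaces is universally measurable (Kechris, 1995, Theorem 21.10).

**Step 2: Rounding.** We claim that for $0\le k\le K$ there are a random variable $r_k$ with
$$Er_k\le4^{1-k}n\tag{4}$$
and, for each sample, a map $\pi_k:T\to T$ that takes at most $N_k$ values and changes at most $r_k$ coordinates of any vector.

Cover $\mathcal H$ by at most $N_k$ sets. Under (N1), use $L_2(P_n)$-balls of radius $2^{-k}$. Under (N2), use fixed brackets $[l_j,u_j]$ of size less than $2^{-k}$. Assign each $v\in T$ to one covering set that contains a halfspace producing $v$. Let $\pi_k$ send each resulting group to one of its members.

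Under (N1), two indicators in the same ball are within $2^{1-k}$ in $L_2(P_n)$. They therefore disagree at no more than $r_k=4^{1-k}n$ observations.

Under (N2), two indicators in $[l_j,u_j]$ can disagree only on $B_j=\{u_j-l_j\ge1\}$, and $P_X(B_j)\le4^{-k}$ by Markov's inequality. Take $r_k=\max_jnP_n(B_j)$. Each count $nP_n(B_j)$ is binomial, so
$$Ee^{nP_n(B_j)}\le\{1+(e-1)4^{-k}\}^n\le\exp(2\cdot4^{-k}n).$$
Now (2) with $\lambda=1$, followed by (1), gives $Er_k\le\log N_k+2\cdot4^{-k}n\le3\cdot4^{-k}n$. This proves the claim. The entropy conditions play no further role.

**Step 3: Telescoping.** Fix the sample. Set $\pi_{-1}=0$ and $r_{-1}=n$, so that (4) also holds for $k=-1$. For $v\in T$, put $v_K=\pi_K(v)$ and $v_{k-1}=\pi_{k-1}(v_k)$ for $k=K,\dots,0$. Then
$$v=(v-v_K)+\sum_{k=0}^K(v_k-v_{k-1}),\qquad |\sigma\cdot(v-v_K)|\le r_K.$$

The increment $w=v_k-v_{k-1}$ is determined by $v_k$, so it takes at most $N_k$ values as $v$ varies. It has at most $r_{k-1}$ nonzero entries, each equal to $\pm1$. Since $\cosh\lambda\le e^{\lambda^2/2}$, we have $E_\sigma e^{\pm\lambda\sigma\cdot w}\le e^{\lambda^2r_{k-1}/2}$. Applying (2) to the variables $\pm\sigma\cdot w$ and minimizing over $\lambda$ gives $E_\sigma\max_w|\sigma\cdot w|\le(2r_{k-1}\log2N_k)^{1/2}$. Hence
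$$E_\sigma\max_{v\in T}|\sigma\cdot v|\le r_K+\sum_{k=0}^K(2r_{k-1}\log2N_k)^{1/2}.$$

The maps $\pi_k$ no longer appear, so they need not depend measurably on the sample. Average over the sample, using concavity of the square root, (4), and $4^{-K-1}<J/\sqrt n$:
$$E\max_{v\in T}|\sigma\cdot v|\le4^{1-K}n+4\sqrt{2n}\,J\le(16+4\sqrt2)J\sqrt n\le22J\sqrt n.$$
Substituting in (3) completes the proof. ∎

### A.3 Proof of Theorem 3

Let $x\in H_{z_1z_2}$. For small $t>0$ with $4t<d(z_1,z_2)$, choose a point $w$ such that
$$d(w,z_1)\le2t,\qquad d(x,w)\le d(x,z_2)-2t.$$
If $d(x,z_1)<d(x,z_2)$, take $w=z_1$. Otherwise, take the point at distance $2t$ from $z_1$ on the geodesic toward $x$.

Let $A$ be the event that there are observations $a$ and $b$ with $d(a,w)\le t$ and $d(b,z_2)\le t$. Then
$$P(A^c)\le e^{-nP(d(X,w)\le t)}+e^{-nP(d(X,z_2)\le t)}.$$
On $A$, the triangle inequality gives $a\ne b$, $x\in H_{ab}$, and $H_{ab}\subset\{y\mid d(y,z_1)\le d(y,z_2)+4t\}$. Since also $\tilde D_n\ge D_n$, on $A$ we have
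$$-\Delta_n\le\tilde D_n(x)-D(x)\le\Delta_n+\{P_X(H_{z_1z_2})-D(x)\}+P(0<D_1-D_2\le4t).$$
By Theorem 2, $\Delta_n=O_p(n^{-1/2})$.

(a) Take $t=sn^{-1/m_0}$ for fixed $s>0$ and large $n$. The term in braces vanishes, and the last term is at most $4c_2t$. Moreover $P(A^c)\le2\exp(-c_1s^{m_0})$, which is arbitrarily small for large $s$.

(b) Choose first $(z_1,z_2)$ and then a fixed $t$ so that the last two terms are as small as desired. Full support gives $P(A^c)\to0$. ∎

## Appendix B Counterexamples

All spaces below are closed connected subsets of the Euclidean plane. Their halfspaces are traces of half-planes and form a Vapnik–Chervonenkis class. Such classes satisfy (N1) (van der Vaart and Wellner, 1996, Theorem 2.6.4).

**Example 1** (The term $n^{-1/2}$ is needed). Let $X$ be uniform on $[0,1]\subset\mathbb R$, with $x=1/4$ and $(z_1,z_2)=(1/8,3/8)$. These anchors attain $D(x)=1/4$ and satisfy (P1) and (P2) with $m_0=1$. However,
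$$\tilde D_n(x)\ge\min\{P_n([0,1/4]),P_n([1/4,1])\}.$$
By the central limit theorem, the right side exceeds $1/4+n^{-1/2}$ with probability tending to a positive limit. The error is therefore not $O_p(n^{-1})$.

**Example 2** (Inconsistency with an attained infimum). On $\mathbb R$, let $P_X=\frac13\mathrm{Unif}[-2,-1]+\frac23\delta_1$, with $x=0$ and $(z_1,z_2)=(-1,1)$. These anchors attain $D(0)=1/3$. Condition (P1) holds for every $m_0\ge1$, and (P2) holds because $|D_1-D_2|=2$ almost surely.

Almost surely, any observations $a\ne b$ with $|a|\le|b|$ satisfy $b<a\le1$, so that $1\in H_{ab}$. Thus $\tilde D_n(0)\ge P_n(\{1\})\to2/3$.

**Example 3** (Inconsistency with an unattained infimum). Write nonzero points of $\mathbb C$ as $e^{\rho+i\varphi}$. Let $\mathcal M$ be the union of the rays $L=(-\infty,0]$ and $S=\{re^{i}\mid r\ge0\}$ with the spiral arcs
$$A_k=\{\rho=4k+\varphi,\ 0\le\varphi\le1\},\qquad B_k=\{\rho=4k+1/k-\varphi,\ 1/k\le\varphi\le1\},\qquad k\ge2.$$
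Every arc ends on $S$, so $\mathcal M$ is connected. Let $P_X$ have a positive density with respect to arc length.

A line has positive mass only if it contains $L$ or $S$. Reflection in either of these two lines exchanges no two distinct points of $\mathcal M$. Hence all equidistance sets are null.

Every halfspace contains a neighborhood of its first anchor and so has positive mass. The halfspace anchored at $(e^{4k},e^{4k+i/k})$ consists of $0$ and the points of $\mathcal M$ with $0\le\varphi\le1/(2k)$. Its mass tends to zero, so $D(0)=0$ and the infimum is not attained.

Now let $a,b\in\mathcal M$ with $|a|<|b|$. Then $H_{ab}=\{y\mid\langle y,u\rangle\le c\}$, where
$$u=\frac{b-a}{|b-a|}=e^{i\psi},\qquad c=\frac{\langle u,a+b\rangle}{2}=\frac{|b|^2-|a|^2}{2|b-a|}>0.$$
If $\psi\in[-\pi/2,\pi/2]$, then $H_{ab}$ contains $L$. If $\psi\in[\pi/2+1/4,3\pi/2]$, it contains all points of $\mathcal M$ with $0\le\varphi\le1/4$.

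In the remaining case, $b$ lies above and to the left of $a$. This forces $0\le\varphi_a<\varphi_b\le1$, so $a$ is on an arc and $|a|\ge e^7$. There are two possibilities.

- If $b\in S$, then $2c\ge|b|\sin(3/4)-|a|\sin(1/4)\ge2$.
- If $b$ is on an arc, then $\rho_b-\rho_a\ge\varphi_b-\varphi_a$. This is clear when the arcs have different indices. For a common index $k$, the inequalities $\rho_a<\rho_b$ and $\varphi_a<\varphi_b$ force $b\in A_k$, and $\rho_a\le4k+\varphi_a$ gives the claim. Consequently $|b-a|\le|b|-|a|+|a|(\varphi_b-\varphi_a)\le2(|b|-|a|)$, and $c\ge(|a|+|b|)/4\ge1$.

In both cases, $H_{ab}$ contains all points of $\mathcal M$ in the unit disc.

Thus $H_{ab}$ always contains one of three fixed sets of positive mass, and $P_X(H_{ab})\ge\delta$ for some $\delta>0$ free of $(a,b)$. Almost surely the observations have distinct moduli. Therefore $\tilde D_n(0)\ge\delta-\Delta_n$, although $D(0)=0$.
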